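\documentclass[a4paper,aps,onecolumn,nofootinbib]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm,mathtools,dsfont,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\povm}[1]{\boldsymbol{#1}}
\newcommand{\tr}[1]{\operatorname{Tr}\!\left[#1\right]}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\id}{\mathds{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\mcl}{\mathcal}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\begin{document}

\title{On the observer-independent increase of observational entropy\\ in randomly driven lattice gases}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Observational entropy depends on the measurement used to define it, whereas thermodynamic entropy does not. We prove that this dependence disappears dynamically in a class of concrete local systems. We consider hard-core particles on a cubic lattice of any dimension, with nearest-neighbor hopping, arbitrary bounded finite-range density interactions, and an on-site white-noise potential of any fixed nonzero strength. Each realization of the evolution is unitary. Fix any initial state and any POVM, however fine or nonlocal. With probability exponentially close to one, after a time of order $r^2$ the observational entropy is at least the present and every past value of the macroscopic entropy of the particle numbers in cells of side $r$, up to an arbitrarily small error per site. Hence all such observers who resolve the cells find the same entropy density, even far from equilibrium, and they find that it does not decrease. The order $r^2$ is optimal. The bound holds simultaneously for all measurements of bounded circuit depth, which may therefore be chosen with full knowledge of the noise. No design property is needed: the result includes the randomly driven free-fermion chain, and it rests on a moment inequality for the minors of a random unitary matrix.
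\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

The entropy of a density operator is constant under unitary evolution. For this reason von Neumann stated his H-theorem~\cite{vonNeumann} for a different quantity, defined relative to a macroscopic observation. Its extension to arbitrary measurements is known as \textit{observational entropy} (OE)~\cite{safranek2019,strasberg2021,buscemi2023}. This quantity can grow in an isolated system, but its value depends on who is looking. Jaynes, crediting Wigner, expressed the general difficulty by calling entropy ``an anthropomorphic concept''~\cite{jaynes1965}.

Thermodynamics, however, assigns a single entropy to a gas at each stage of its relaxation, and asserts that this entropy does not decrease. To recover this picture from OE, one has to prove two things for a dynamics with local interactions. The first is that OE increases between any two times, and the second is that different observers agree on its value.

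Existing results address parts of the first problem. OE cannot fall below its initial value if the initial state is macroscopic for the measurement~\cite{strasberg2021}, but this does not compare two later times. Under conditions on the spectrum and on the measurement, OE is near its equilibrium value at most times~\cite{vonNeumann,meier2025,schindler2025}, and so is the coarse-grained density of a free-fermion chain~\cite{tasaki2024}. Chiba \textit{et al.}~\cite{chiba2026} prove the increase of a macroscopic entropy between an equilibrium initial state and a time-averaged final state. Igelspacher and Tumulka~\cite{igelspacher2026} study the monotonicity of Boltzmann entropy in random-matrix models, and leave realistic systems as the main challenge.

Our starting point is the work of Nagasawa, Kato, Wakakuwa, and Buscemi~\cite{nagasawa2024}, who showed that a random evolution allows both the state and the measurement to be very general. After a unitary drawn from the Haar measure or from an approximate 2-design, the OE of any initial state is nearly maximal with high probability, provided that the POVM is sufficiently coarse. They asked whether OE concentration can also be established for concrete Hamiltonians, and named the free-fermion chain as an example. Their ensembles respect no conservation law, so that their bounds describe the end of the relaxation and not the process itself.

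In this paper we solve both problems for quantum lattice gases in a weakly fluctuating potential. As in Refs.~\cite{strasberg2021,nagasawa2024}, the system is isolated in the sense that it evolves unitarily, although work may be done on it. Let $N$ be the number of sites, and let $S_r$ be the OE of an observer who counts the particles in cells of side $r$. We prove that, for any fixed initial state and POVM $\povm P$,
\begin{align}\label{eq:intro}
S_{\povm P}(\rho_t)\ge S_r(\rho_s)-\delta N\qquad\text{for } 0\le s\le t,\quad t\ge\tau r^2\;,
\end{align}
with probability exponentially close to one for large $N$. Here $\delta>0$ is arbitrary, and $\tau$ does not depend on the size of the system, the state, or the measurement. Taking $s<t$ gives an H-theorem. Taking $s=t$ shows that no measurement fixed in advance can do extensively better than counting particles.

The state $\rho_t$ in Eq.~\eqref{eq:intro} belongs to a \textit{single realization} of the potential, and it is pure if the initial state is. This is the main difficulty. The averaged state obeys a Lindblad equation~\cite{znidaric2010,bauer2017}, and for classical lattice gases the entropy of the ensemble is known to follow the hydrodynamic entropy~\cite{kosygina2001}. But OE is concave, so the averaged state only gives \textit{upper} bounds on the OE of a realization. The closest results on realizations that we know of concern the occupation basis: the participation entropy of charge-conserving circuits has been studied numerically and by a cluster expansion~\cite{liu2026}, and the counting statistics of noisy free fermions by macroscopic fluctuation theory~\cite{mcculloch2026}.

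Section~\ref{sec:background} introduces the notation and the models. Section~\ref{sec:main} states the H-theorem, derives its consequences, and shows that the delay $r^2$ is necessary. Section~\ref{sec:tools} presents the two estimates that replace the design property. The proofs are given in the appendices.

\section{Background}
\label{sec:background}

We consider $N=L^D$ qubits on the box $\{1,\dots,L\}^D$, so that the Hilbert space $\mcl H$ has dimension $d=2^N$. To avoid rounding, $L$ and the sides of all cells are powers of two. Sites are denoted by $y,z,w$ and nearest-neighbor bonds by $b$. The occupation of the site $y$ is $n_y=\sigma_y^+\sigma_y^-$. Logarithms are natural, and POVMs have finitely many outcomes. We write $\povm Q\preceq\povm P$ if $\povm Q$ is a classical post-processing of $\povm P$.

\subsection{Observational entropy}

The OE of a state $\rho$ with respect to a POVM $\povm P=\{P_x\}_x$ is
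\begin{align}
S_{\povm P}(\rho)=\sum_xp_x\log\frac{V_x}{p_x}\;,\qquad p_x=\tr{P_x\rho}\;,\quad V_x=\tr{P_x}\;.
\end{align}
It lies between the von Neumann entropy $S(\rho)$ and $\log d$, and $\povm Q\preceq\povm P$ implies $S_{\povm P}\le S_{\povm Q}$~\cite{buscemi2023}.

Divide the box into cubic cells of side $r\le L$. Let $\povm M_r$ be the joint measurement of the particle numbers $j_{\mathsf c}$ of all the cells $\mathsf c$, and put $S_r=S_{\povm M_r}$. The corresponding Boltzmann entropy operator~\cite{goldstein2020} is
\begin{align}
B_r=\sum_{\mathsf c}\log\binom{r^D}{j_{\mathsf c}}\;,
\end{align}
and $\Pi_r^a$ denotes its spectral projector on $[a,\infty)$. Both $B_r$ and $S_r$ are nondecreasing in $r$. Since $\povm M_r$ has $(r^D+1)^{N/r^D}$ outcomes,
\begin{align}\label{eq:SB}
0\le S_r(\rho)-\tr{B_r\rho}\le N\,\frac{\log(r^D+1)}{r^D}\;.
\end{align}
For large cells, $S_r$ is thus the mean thermodynamic entropy of the density profile.

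\subsection{Randomly driven lattice gases}

The deterministic part of the Hamiltonian is
\begin{align}\label{eq:H}
H_t=\sum_{b=\langle y,z\rangle}\left(J_b\,\sigma_y^+\sigma_z^-+\overline{J_b}\,\sigma_y^-\sigma_z^+\right)+\sum_yW_{y,t}\;.
\end{align}
We assume that there is a constant $R$ such that $1/R\le|J_b|\le R$ on every bond, and such that each $W_{y,t}$ is a real function of the occupations within distance $R$ of $y$, bounded by $R$ and piecewise continuous in $t$. Translation invariance is not required. The class contains the free-fermion chain, the XXZ model in any dimension, and their disordered versions. The potential and the interactions may follow any bounded driving protocol fixed in advance.

To $H_t$ we add the fluctuating potential $\sqrt{2\gamma}\sum_y\dot\beta_y(t)\,n_y$, where the $\beta_y$ are independent standard Brownian motions and $\gamma>0$ is arbitrarily small but fixed. Explicitly, the evolution is
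\begin{align}\label{eq:U}
U_t=\Xi_t\,U_t'\;,\qquad \Xi_t=\exp\Big(-i\sqrt{2\gamma}\sum_y\beta_y(t)\,n_y\Big)\;,
\end{align}
where $U'_t$ is generated by the Hamiltonian $\Xi_t^\dag H_t\Xi_t$. We write $\rho_t=U_t\rho U_t^\dag$ and $U_{t,s}=U_tU_s^\dag$. Propagators over disjoint intervals are independent. All constants below may depend on $D$, $R$, and $\gamma$.

\section{Observational entropy increase for arbitrary observers}
\label{sec:main}

Some restriction on the observer is unavoidable. If $\rho$ is pure, an observer who knows the noise and can perform any measurement may choose $\{\rho_t,\id-\rho_t\}$ and find zero entropy. The same example shows that Eq.~\eqref{eq:intro} is false for $\gamma=0$. It turns out to be enough to limit \textit{either} the observer's knowledge of the noise \textit{or} the complexity of the measurement.

\begin{definition}[Depth of a POVM]\label{def:depth}
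A unit vector has depth $K$ if it is obtained from a product vector by at most $K$ layers of disjoint nearest-neighbor two-qubit gates. A POVM has depth $K$ if each of its elements is a nonnegative combination of projectors on vectors of depth $K$.
\end{definition}

Depth zero already includes every $\povm M_r$, as well as all adaptive sequences of single-qubit measurements. Our main result, proved in Appendix~\ref{app:main}, is the following.

\begin{theorem}[H-theorem]\label{th:main}
For every $\delta>0$ and $K\in\mathbb N$ there are $\tau,c,L_0>0$ with the following property. Let $L\ge L_0$. Fix, independently of the noise, any initial state $\rho$ and any family $\mcl P$ of at most $e^{KN}$ POVMs. Call a POVM \emph{admissible} if it belongs to $\mcl P$ or has depth $K$. Then, with probability at least $1-e^{-cN}$, the evolution~\eqref{eq:U} satisfies
\begin{align}\label{eq:main}
S_{\povm P}(\rho_t)\ge S_r(\rho_s)-\delta N
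\end{align}
simultaneously for all admissible $\povm P$, all cell sides $r$, and all times $0\le s\le t$ with $\tau r^2\le t\le e^{cN}$. For a single choice of $(r,s,t)$, the restriction $t\le e^{cN}$ is not needed.
\end{theorem}

The POVMs in $\mcl P$ may have rank one and be arbitrarily entangled. They describe an observer of unlimited experimental power, who may receive a number of bits about the noise proportional to the volume. The POVMs of depth $K$ describe an observer of limited power who knows everything.

On the event of Theorem~\ref{th:main}, and for times in the stated range, we obtain the following.
\begin{enumerate}[label=\roman*)]
\item \textit{Observers agree.} Every admissible $\povm P$ that resolves the cells, i.e., such that $\povm M_r\preceq\povm P$, satisfies
\begin{align}\label{eq:agree}
S_r(\rho_t)-\delta N\le S_{\povm P}(\rho_t)\le S_r(\rho_t)\;.
\end{align}
This holds at times as short as $\tau r^2$, when the gas may still be far from global equilibrium.

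\item \textit{Entropy increases.} For the same observers, $S_{\povm P}(\rho_t)\ge S_{\povm P}(\rho_s)-\delta N$. Neither $\rho$ nor $\rho_s$ has to be macroscopic.

\item \textit{Equilibrium is reached.} If $\rho$ contains $j$ particles and $t\ge\tau L^2$, then $S_{\povm P}(\rho_t)\ge\log\binom Nj-\delta N$ for all admissible $\povm P$. If $\rho$ is the checkerboard configuration, then $S_r(\rho)\ge\log d-\delta N$ for some $r$ that depends only on $\delta$. In that case $S_{\povm P}(\rho_t)\ge\log d-2\delta N$ after a time independent of $N$. This is the conclusion of Ref.~\cite{nagasawa2024}, now for a local Hamiltonian and with no coarseness condition.

\item \textit{The common value measures entanglement.} For a pure state, the minimum of OE over products of single-qubit measurements is a multipartite entanglement entropy~\cite{schindler2020}. Such measurements are admissible, and the occupation basis is one of them and resolves the cells. Hence, for pure $\rho$, this entanglement entropy is within $\delta N$ of $S_r(\rho_t)$. The same is true of the participation entropy.
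\end{enumerate}

\subsection{The thermodynamic limit}

Let $L\to\infty$ along any sequence of initial states, cell sides, and times such that $t/r^2\to\infty$. For any deterministic sequence of POVMs with $\povm M_r\preceq\povm P$, Eq.~\eqref{eq:agree} gives
\begin{align}\label{eq:limit}
\frac{S_{\povm P}(\rho_t)-S_r(\rho_t)}N\longrightarrow0\qquad\text{in probability}\;.
\end{align}
The dynamics therefore selects a coarse-graining. An observer who resolves the density on a scale well below $\sqrt t$ has obtained all the extensive information that is available. The next result, proved in Appendix~\ref{app:sharp}, shows that this length scale is the correct one.

\begin{theorem}[The delay is optimal]\label{th:sharp}
There are $c,r_0>0$ such that, whenever $r_0\le r\le L$, some product initial state has the following property. At each time $t\le cr^2$, with probability at least $1-e^{-N}$,
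\begin{align}
S_{r/2}(\rho_t)\le S_r(\rho_t)-N/2\;.
\end{align}
\end{theorem}

\section{Random evolutions without designs}
\label{sec:tools}

The argument of Ref.~\cite{nagasawa2024} does not apply to these models. At times $t\ll L^2$ the state still remembers its density profile. Moreover, the free chain maps Slater determinants to Slater determinants, so it never becomes a 2-design, even within the half-filled sector. We use two other estimates.

The first says that, after a diffusive delay, a microstate cannot be much more likely than the inverse of the volume of its macrostate. (Proof in Appendix~\ref{app:transition}.)

\begin{theorem}[Transition probabilities]\label{th:transition}
For every $\delta>0$ there are $\tau_1,L_0>0$ such that, for all $L\ge L_0$, $r\le L$, $a\in\mathbb R$, and $t-s\ge\tau_1r^2$,
\begin{align}
\E\,|\langle\phi|U_{t,s}|\psi\rangle|^2\le e^{-a+\delta N}
\end{align}
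whenever $\phi,\psi$ are unit vectors and at least one of them lies in the range of $\Pi_r^a$.
\end{theorem}

A first moment does not prevent each realization from concentrating on its own small set of outcomes, so higher moments are needed as well. Whatever the interactions are, commutators of the Hamiltonian with the noise operators $n_y$ generate the free-fermion unitaries along any path of sites. The matrix elements of these unitaries are linear combinations of minors. The second estimate, proved in Appendix~\ref{app:minors}, says that on the exponential scale such functions fluctuate no more than the matrix elements of a Haar-random many-body unitary.

\begin{theorem}[Moments of minors]\label{th:minors}
For every $k\in\mathbb N$ there are constants $c_m=e^{o(m)}$ with the following property. If $u$ is a Haar-random $m\times m$ unitary matrix, and $f$ is any linear combination of its minors of sizes $0,1,\dots,m$, then
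\begin{align}\label{eq:minors}
\left(\E|f|^{2k}\right)^{1/2k}\le c_m\left(\E|f|^2\right)^{1/2}\;.
\end{align}
\end{theorem}

Moments of random free-fermion circuits have been computed in the setting of sampling in the occupation basis~\cite{oszmaniec2022,lami2026,cao2026}. Theorem~\ref{th:minors} is less precise, but it allows arbitrary vectors on both sides, and it extends to states entangled across many blocks.

These estimates are connected to the dynamics by Nash's method~\cite{nash1958}, applied to $k$ copies of the system. In Appendix~\ref{app:decay} we show that the purity of the averaged $k$-copy state decays at an extensive rate until it reaches the value set by the Boltzmann entropy. The argument adapts the modified norms of hypocoercivity~\cite{villani2009,fang2025}, the exponential weights of Davies~\cite{davies1987}, and the one-block and two-block estimates of Guo, Papanicolaou, and Varadhan~\cite{guo1988}.

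\section{Conclusions}

We have shown that, in lattice gases with an arbitrarily weak fluctuating potential, a single unitary trajectory has a well-defined entropy density. This density is the same for all admissible observers who resolve the particle density below the diffusive length, it is given by Boltzmann's formula, and it does not decrease. This answers the question of Ref.~\cite{nagasawa2024} about concrete Hamiltonians in the randomly driven setting, for free and interacting systems alike.

Our statements hold to extensive order, and we have not estimated how $\tau$ depends on $\delta$, $K$, and $\gamma$. The driving does not conserve energy, so the particle density is the only hydrodynamic field. For a deterministic Hamiltonian the statement about all POVMs is false, as noted above. Whether the statement about observers of bounded depth survives in that case, for simple initial states and with the energy density included, remains open.

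\appendix

\section{Moments of minors (Proof of Theorem~\ref{th:minors})}
\label{app:minors}

We write $\|\cdot\|_{L^p}$ for norms of random variables and $\|\cdot\|_p$ for Schatten norms. Gaussian hypercontractivity states that a polynomial of degree at most two in independent Gaussian variables satisfies $\|\cdot\|_{L^k}\le(k-1)\|\cdot\|_{L^2}$ for $k\ge2$~\cite[Ch.~5]{janson1997}. The same bound follows for a \textit{homogeneous} polynomial of degree at most two in a uniform unit vector. Indeed, the length of a Gaussian vector is independent of its direction, and the $L^k$ norm of any power of the length is at least its $L^2$ norm.

\begin{proof}[Proof of Theorem~\ref{th:minors}]
Let $k\ge2$, and let $c_m\ge1$ be the best constant in Eq.~\eqref{eq:minors}. It is finite because the space of functions is finite dimensional. Let $\Gamma(u)$ be the action of $u$ on the Fock space of $m$ fermionic modes. Then $f(u)=\sum_j\tr{Y_j\Gamma(u)}$, where $Y_j$ is an operator on the $j$-particle sector. The sectors are inequivalent irreducible representations, so Schur orthogonality gives
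\begin{align}\label{eq:schur}
\|f\|_{L^2}^2=\sum_j\binom mj^{-1}\|Y_j\|_2^2\;.
\end{align}

Fix $m_0\in\mathbb N$. The $j$th term of $f$ is bounded pointwise by $\binom mj\|f\|_{L^2}$. Hence the terms with $j<m_0$ or $j>m-m_0$ contribute at most $2(m+1)^{m_0}\|f\|_{L^2}$ to $\|f\|_{L^{2k}}$. Removing them does not increase $\|f\|_{L^2}$, and we assume for the moment that they vanish.

We now condition on one column. Write $u=v(1\oplus u')$, where the first column $e$ of $u$ is a uniform unit vector, $v=v(e)$ is a unitary with first column $e$, and $u'$ is an independent Haar unitary of size $m-1$. Let $a_1$ annihilate the first mode, and put $a_e=\Gamma(v)a_1\Gamma(v)^\dag$. Insert $\id=a_1a_1^\dag+a_1^\dag a_1$ in the trace, and use that $a_1$ and $a_1^\dag$ commute with $\Gamma(1\oplus u')$. This gives $f=\sum_j\operatorname{Tr}[Y'_j\Gamma(u')]$, where
\begin{align}
Y'_j=a_1a_1^\dag Y_j\Gamma(v)a_1a_1^\dag+a_1Y_{j+1}\Gamma(v)a_1^\dag=(Aa_e+A')\,a_e^\dag\,\Gamma(v)\;,\qquad A=a_1a_1^\dag Y_j\;,\quad A'=a_1Y_{j+1}\;,
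\end{align}
acts on the $j$-particle states whose first mode is empty. The anticommutation relations yield
\begin{align}\label{eq:three}
\|Y'_j\|_2^2=\tr{A^\dag A\,a_ea_e^\dag}+\tr{A'^\dag A'\,a_e^\dag a_e}+2\operatorname{Re}\tr{Aa_eA'^\dag}\;.
\end{align}

All three terms are concentrated as functions of $e$, because $\|a_e\|_\infty=1$. Recall that a Hermitian form with matrix $Q$ has mean $\tr Q/m$ and variance at most $\tr{Q^2}/m^2$ on the unit sphere. The first term is such a form, with $0\le Q\le\|A\|_2^2$ and $\tr Q=(m-j)\|A\|_2^2$. Its mean is $\kappa=(m-j)\|A\|_2^2/m$, and its variance is at most $\kappa^2/(m-j)$. In the same way, the second term has mean $\kappa'=(j+1)\|A'\|_2^2/m$ and variance at most $\kappa'^2/(j+1)$. The third term has mean zero and $L^2$ norm at most
\begin{align}
\frac{2\|A\|_2\|A'\|_2}{\sqrt m}\le(\kappa+\kappa')\sqrt{\frac1{m-j}+\frac1{j+1}}\;.
\end{align}
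By assumption, $m-j\ge m_0$ if $A\ne0$, and $j+1\ge m_0$ if $A'\ne0$. After its mean is subtracted, each term in Eq.~\eqref{eq:three} agrees on the sphere with a homogeneous polynomial of degree one or two. Therefore
\begin{align}\label{eq:onestep}
\big\|\,\|Y'_j\|_2^2\,\big\|_{L^k}\le\left(1+\frac{3k}{\sqrt{m_0}}\right)\E\|Y'_j\|_2^2\;.
\end{align}

By Eq.~\eqref{eq:schur}, the function $F(e)=\E_{u'}|f|^2$ is a nonnegative combination of the $\|Y'_j\|_2^2$, so it also satisfies Eq.~\eqref{eq:onestep}. Moreover, $\E F=\|f\|_{L^2}^2$ and $\E|f|^{2k}\le c_{m-1}^{2k}\,\E F^k$. Restoring the terms that were removed, we find
\begin{align}
c_m\le\left(1+\frac{3k}{\sqrt{m_0}}\right)c_{m-1}+2(m+1)^{m_0}\;.
\end{align}
Thus $\limsup_m m^{-1}\log c_m\le3k/\sqrt{m_0}$, and $m_0$ is arbitrary.
\end{proof}

We shall use the following standard consequence. If $f$ depends on $p$ independent Haar unitaries, and is a combination of minors in each of them separately, then
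\begin{align}\label{eq:tensor}
\|f\|_{L^{2k}}\le c_m^p\,\|f\|_{L^2}\;.
\end{align}
To see this, apply the theorem in one variable, exchange the resulting $L^2$ norm with the $L^{2k}$ norm in the other variables by Minkowski's inequality, and repeat.

\section{Decay of the replicated purity}
\label{app:decay}

Fix $k\in\mathbb N$. In this appendix $C$ and $c$ denote positive constants that depend only on $D,R,\gamma,k$. We work in the space of operators on $\mcl H^{\otimes k}$, with the inner product $\langle X,Z\rangle=\tr{X^\dag Z}$. For an operator $Y$ on $\mcl H$, let
\begin{align}
\hat YX=\Big[\sum_{\alpha=1}^kY^{(\alpha)},X\Big]\;,
\end{align}
where $Y^{(\alpha)}$ acts on the copy $\alpha$. The map $Y\mapsto\hat Y$ preserves commutators, adjoints, and spatial supports. By It\^o's formula, the channel $\Phi_{t,s}(X)=\E[U_{t,s}^{\otimes k}XU_{t,s}^{\dag\otimes k}]$ has the generator
\begin{align}
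\mcl L_t=-i\hat H_t-\gamma\mcl V\;,\qquad \mcl V=\sum_y\hat n_y^2\;.
\end{align}
We measure the distance from local equilibrium with
\begin{align}
\mcl G=\mcl V+\sum_b\hat T_b^2\;,\qquad T_{\langle y,z\rangle}=\sigma_y^+\sigma_z^-+\sigma_y^-\sigma_z^+\;.
\end{align}

The role of the $L^1$ norm in Nash's method is played by the projective norm $\|X\|_\wedge$. This is the infimum of $\sum_i|c_i|$ over the decompositions $X=\sum_ic_i\bigotimes_\alpha|\phi_{i\alpha}\rangle\langle\psi_{i\alpha}|$ with unit vectors. It dominates $\|X\|_2$, and it equals $\|X\|_1$ when $k=1$. The channel $\Phi_{t,s}$ is a contraction for this norm and for all Schatten norms.

A \textit{configuration} $\eta=(\eta^1,\dots,\eta^k)$ labels a vector of the occupation basis of $\mcl H^{\otimes k}$. Functions of $\eta$ are regarded as diagonal operators. A \textit{hop} moves one particle of one copy to an empty neighboring site, and $\dist(\eta,\eta')\in[0,\infty]$ is the least number of hops leading from $\eta$ to $\eta'$. We put $B_r(\eta)=\sum_\alpha B_r(\eta^\alpha)$ and define $\Pi_r^a$ accordingly. It is convenient to allow $r>L$, in which case $B_r=B_L$.

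\subsection{Dissipation and transport}

The noise damps only $\mcl V$. To see that it effectively damps $\mcl G$, define
\begin{align}
I_y=i[H_t,n_y]\;,\qquad F_y=i[H_t,I_y]\;,\qquad\mcl A=\sum_y(\hat n_y\hat I_y+\hat I_y\hat n_y)\;.
\end{align}
The operators $I_y$ and $F_y$ are Hermitian, uniformly bounded, supported near $y$, and number conserving. Since the $W_{y,t}$ are diagonal, $I_y$ and $\mcl A$ do not depend on time. The map $\mcl A$ is self-adjoint and sends Hermitian operators to Hermitian operators.

\begin{lemma}\label{lem:hypo}
There is $c>0$ such that, for every $\theta>0$ and all $\mu>0$ below a threshold that depends on $\theta$ but not on $L$,
\begin{align}\label{eq:hypo}
\operatorname{Re}\langle Z,e^{-\mu\mcl A}\mcl L_te^{\mu\mcl A}Z\rangle\le-c\mu\langle Z,\mcl GZ\rangle+\theta\mu N\|Z\|_2^2\qquad\text{for all $Z$ and $t$}\;.
\end{align}
If $k=1$, the value $\theta=0$ is also allowed.
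\end{lemma}

\begin{proof}
Put $\mcl I=\sum_y\hat I_y^2$ and $\mcl F=\sum_y\hat F_y^2$. Because $|J_b|\ge1/R$, the operator $T_{\langle y,z\rangle}$ is a linear combination of $[n_z,I_y]$ and $[n_z,[n_z,I_y]]$ with bounded coefficients. Hence $\|\hat T_{\langle y,z\rangle}Z\|_2\le C(\|\hat n_zZ\|_2+\|\hat I_yZ\|_2)$, and
\begin{align}\label{eq:GVI}
\mcl G\le C(\mcl V+\mcl I)\;.
\end{align}

Write $e^{-\mu\mcl A}\mcl L_te^{\mu\mcl A}=\mcl L_t-\mu[\mcl A,\mcl L_t]+\mcl R$. We have $[\mcl A,\mcl L_t]=i[\hat H_t,\mcl A]+\gamma[\mcl V,\mcl A]$. The last commutator is anti-Hermitian, while for every $\ep>0$
\begin{align}
i[\hat H_t,\mcl A]=2\mcl I+\sum_y(\hat n_y\hat F_y+\hat F_y\hat n_y)\ge2\mcl I-\ep^{-1}\mcl V-\ep\mcl F\;.
\end{align}

It remains to bound $\mcl R=\sum_{j\ge2}(-\mu)^j\operatorname{ad}_{\mcl A}^j(\mcl L_t)/j!$. The operator $[\mcl A,\mcl L_t]$ is a sum over $y$ of boundedly many monomials, each of degree two or four in the operators $\hat n,\hat I,\hat F$ located near $y$. At the $j$th commutator, only $O(j)$ terms of $\mcl A$ overlap a given monomial. Therefore $\operatorname{ad}_{\mcl A}^j(\mcl L_t)$ is a sum over $y$ of at most $C^jj!$ monomials $O_1\cdots O_p$, with bounded coefficients, with $2\le p\le2j+2$, and with factors within distance $Cj$ of $y$. The factors are self-adjoint and bounded, so
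\begin{align}
|\langle Z,O_1\cdots O_pZ\rangle|\le C^p\left(\|O_1Z\|_2^2+\|O_pZ\|_2^2\right)\;.
\end{align}
Each site is within distance $Cj$ of at most $(C'j)^D$ sites $y$. Summing over $y$ and then over $j$ gives, for small $\mu$,
\begin{align}
|\langle Z,\mcl RZ\rangle|\le C\mu^2\langle Z,(\mcl V+\mcl I+\mcl F)Z\rangle\;.
\end{align}
Consequently, when $\mu$ is small in terms of $\ep$, the Hermitian part of $e^{-\mu\mcl A}\mcl L_te^{\mu\mcl A}$ is at most $-\mu(\mcl V+\mcl I)+2\ep\mu\mcl F$. Since $\mcl F\le CN$, Eq.~\eqref{eq:hypo} follows from Eq.~\eqref{eq:GVI}.

Now let $k=1$, and take a cube of bounded side that contains the support of $F_y$. The operators $n_z$ and $T_b$ in this cube generate the algebra of all number-conserving operators on it. Hence $\hat F_y$ vanishes on the kernel of $\sum\hat n_z^2+\sum\hat T_b^2$, where the sums run over the cube. This operator has a gap that depends only on the side of the cube, so a fixed multiple of it dominates $\hat F_y^2$. Thus $\mcl F\le C\mcl G$, and the term $2\ep\mu\mcl F$ can be absorbed by fixing $\ep$ small.
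\end{proof}

\begin{lemma}\label{lem:transport}
There is $C_1\ge1$ with the following property. If the real function $g$ changes by at most one under a hop, and $0\le\lambda\le1$, then
\begin{align}
\|e^{\lambda g}\Phi_{t,s}(X)\|_2\le e^{C_1\lambda^2N(t-s)}\|e^{\lambda g}X\|_2\;.
\end{align}
Moreover, for $\mu\ge0$ the maps $e^{\pm\mu\mcl A}$ increase each of the norms $\|X\|_2$, $\|e^{\lambda g}X\|_2$, and $\|X\|_\wedge$ by a factor of at most $e^{C_1\mu N}$.
\end{lemma}

\begin{proof}
Left multiplication by $e^{\lambda g}$ commutes with every term of $\mcl L_t$ except the left multiplications by hopping terms. Hence $Z=e^{\lambda g}\Phi_{t,s}(X)$ satisfies $\dot Z=\mcl L_tZ-i\sum_{b,\alpha}O_{b,\alpha}Z$, where $O_{b,\alpha}$ is the change of the hopping term on the bond $b$ of the copy $\alpha$ under conjugation by $e^{\lambda g}$. We have $\|O_{b,\alpha}\|_\infty\le C\lambda$.

Let $y$ be an endpoint of $b$, and let $Z_0$ be the projection of $Z$ on $\ker\hat n_y$. Since $O_{b,\alpha}$ changes $\sum_{\alpha'}n_y^{(\alpha')}$ by $\pm1$, we have $\langle Z_0,O_{b,\alpha}Z_0\rangle=0$. Since $\hat n_y$ has integer spectrum, $\|Z-Z_0\|_2\le\|\hat n_yZ\|_2$. It follows that
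\begin{align}
\frac12\frac{\mathrm d}{\mathrm dt}\|Z\|_2^2\le\sum_y\left(-\gamma\|\hat n_yZ\|_2^2+C\lambda\|Z\|_2\|\hat n_yZ\|_2\right)\le C_1\lambda^2N\|Z\|_2^2\;.
\end{align}
The last claim holds because $\hat n_y$ and $\hat I_y$ are uniformly bounded in each of the three norms.
\end{proof}

Let $h$ be the binary entropy function, and let $\varrho_r^\alpha(y)$ be the density of $\eta^\alpha$ in the cell of side $r\le L$ that contains $y$. The usual bounds on binomial coefficients give
\begin{align}\label{eq:stirling}
0\le\sum_{\alpha,y}h(\varrho_r^\alpha(y))-B_r(\eta)\le kN\,\frac{\log(r^D+1)}{r^D}\;.
\end{align}

\begin{lemma}\label{lem:continuity}
For every $\delta>0$ there are $\ep,r_0>0$ such that $r\ge r_0$ and $\dist(\eta,\eta')\le\ep rN$ imply $|B_r(\eta)-B_r(\eta')|\le\delta N$.
\end{lemma}

\begin{proof}
For $r\ge L$, hops do not change $B_r$. Otherwise, follow the particles along a shortest sequence of hops. At most $\sqrt\ep N$ of them travel farther than $\sqrt\ep r$, and at most $2Dk\sqrt\ep N$ of them start within distance $\sqrt\ep r$ of another cell. The others remain in their cells. Thus $\sum_{\alpha,y}|\varrho_r^\alpha(y)-\varrho_r'^\alpha(y)|\le C\sqrt\ep N$, where $\varrho'$ refers to $\eta'$. The claim follows from Eq.~\eqref{eq:stirling} and the uniform continuity of $h$.
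\end{proof}

\subsection{A Nash inequality with Boltzmann weights}

\begin{lemma}\label{lem:nash}
For every $\delta>0$ there are $\ep,r_0>0$ such that the following holds for all $r,L\ge r_0$ and $a\in\mathbb R$. If $Z$ is Hermitian and
\begin{align}
\langle Z,\mcl GZ\rangle\le\frac{\ep N}{r^2}\|Z\|_2^2\;,\qquad\|(\id-\Pi_r^a)Z\|_2^2\le\frac1{32}\|Z\|_2^2\;,
\end{align}
then $\|Z\|_2\le e^{-a/2+\delta N}\|Z\|_\wedge$.
\end{lemma}

\begin{proof}
It suffices to obtain the conclusion with $C\delta$ in place of $\delta$. We may assume that $\|Z\|_2=1$. We may also assume that $r\le L$, since the hypotheses for $r>L$ imply those for $r=L$. We shall choose a large side $\ell$, then a small $\ep$, and finally a large $r_0\ge\ell$. The cells of side $\ell$ will be called \textit{blocks}, and $m=\ell^D$.

\textit{Step 1: from cells to blocks.} Consider the probability distribution $\nu(\eta)=\langle\eta|Z^2|\eta\rangle$. Let $\eta^{yz}$ be obtained by exchanging the sites $y$ and $z$ in every copy, and put $\Delta_{yz}=\sum_\eta|\nu(\eta)-\nu(\eta^{yz})|$. The unitary $e^{i\pi T_b/2}$ exchanges the occupations at the ends of $b$. Conjugating by it in all copies changes $Z$ by at most $\frac\pi2\|\hat T_bZ\|_2$ in the norm $\|\cdot\|_2$. The exchange of $y$ and $z$ is a product of such exchanges along a path from $y$ to $z$, with each bond used at most twice. If $Z'$ is the resulting conjugate of $Z$, the Cauchy--Schwarz and triangle inequalities give
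\begin{align}
\Delta_{yz}\le2\|Z'-Z\|_2\le2\pi\sum_{b\in\text{path}}\|\hat T_bZ\|_2\;.
\end{align}
Choose the paths that adjust one coordinate at a time. Each bond then lies on the paths of at most $r^{D+1}$ ordered pairs of sites of a common cell of side $r$. There are $Nr^D$ such pairs in total, so the average of $\Delta_{yz}$ over them is at most
\begin{align}
\frac{2\pi r}N\sum_b\|\hat T_bZ\|_2\le Cr\sqrt{\langle Z,\mcl GZ\rangle/N}\le C\sqrt\ep\;.
\end{align}

Now let $w$ be a uniform site, let $y$ be uniform in its block, and let $z$ be uniform in its cell. Then $(y,z)$ is a uniform pair as above, and
\begin{align}
\frac1N\sum_w\big(\varrho_\ell^\alpha(w)-\varrho_r^\alpha(w)\big)^2=\E_{w,y,z}\big[\eta_w^\alpha(\eta_y^\alpha-\eta_z^\alpha)\big]\;.
\end{align}
If $w\notin\{y,z\}$, the bracket is odd under $\eta\mapsto\eta^{yz}$, so its mean under $\nu$ is at most $\Delta_{yz}$. The $\nu$-mean of the left-hand side is therefore at most $2/m+C\sqrt\ep$. By Eq.~\eqref{eq:stirling} and the uniform continuity of $h$, the $\nu$-mean of $B_r-B_\ell\ge0$ is at most $\delta N/32$ when $\ell$ is large and $\ep$ is small. Markov's inequality and the second hypothesis give $\nu\{B_\ell<a-\delta N\}\le1/16$. Put $\Pi=\Pi_\ell^{a-\delta N}$. Since $Z$ is Hermitian,
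\begin{align}\label{eq:step1}
\|Z-\Pi Z\Pi\|_2^2\le1/8\;.
\end{align}

\textit{Step 2: most blocks are invariant.} In each block $\Lambda$, fix a nearest-neighbor path that visits every site once. By the Jordan--Wigner transformation along this path, its operators $n_y$ and $T_b$ generate the group $\Gamma(\mathrm U(m))$ acting on the qubits of $\Lambda$. Let $\mathsf E_\Lambda$ be the Haar average of $X\mapsto G^{\otimes k}XG^{\dag\otimes k}$ over this group. It is the orthogonal projection on the common kernel of the corresponding $\hat n_y$ and $\hat T_b$. By finite dimensionality, $\sum_\Lambda(1-\mathsf E_\Lambda)\le C_\ell\,\mcl G$, with $C_\ell$ independent of $r$ and $L$.

The projections $\mathsf E_\Lambda$ commute with each other and with $X\mapsto\Pi X\Pi$. Let $\mathsf R$ be the spectral projection of $\sum_\Lambda(1-\mathsf E_\Lambda)$ on $[0,\delta N/m]$. Then $\|(1-\mathsf R)Z\|_2^2\le C_\ell\,\ep m/\delta\le1/8$ for small $\ep$. Moreover, $\mathsf R\le\sum_{\mcl B}\mathsf E_{\mcl B}$, where $\mathsf E_{\mcl B}=\prod_{\Lambda\in\mcl B}\mathsf E_\Lambda$ and $\mcl B$ ranges over the sets that contain all but at most $\delta N/m$ of the blocks. Together with Eq.~\eqref{eq:step1}, this gives
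\begin{align}\label{eq:step2}
\frac34\le\|\mathsf R(\Pi Z\Pi)\|_2^2\le2^{N/m}\max_{\mcl B}\|\mathsf E_{\mcl B}(\Pi Z\Pi)\|_2^2\;.
\end{align}

\textit{Step 3: the invariant part is small.} Let $\phi\in\mcl H$ have norm at most one and a definite particle number in each block, and let $B_\ell(\phi)$ be the corresponding value of $B_\ell$. Let $G$ be the product of independent Haar elements of the groups of the blocks in $\mcl B$. The other blocks contribute at most $\delta N$ to $B_\ell(\phi)$. Schur orthogonality gives $\E|\langle\phi|G|\phi\rangle|^2\le e^{-B_\ell(\phi)+\delta N}$, and Eq.~\eqref{eq:tensor} yields
\begin{align}
\|\langle\phi|G|\phi\rangle\|_{L^{2k}}\le c_m^{N/m}\,e^{-B_\ell(\phi)/2+\delta N/2}\;.
\end{align}
Consider a product $X=\bigotimes_\alpha|\phi_\alpha\rangle\langle\psi_\alpha|$ of such vectors, with $\sum_\alpha B_\ell(\phi_\alpha)$ and $\sum_\alpha B_\ell(\psi_\alpha)$ both at least $a-\delta N$. By H\"older's inequality,
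\begin{align}
\|\mathsf E_{\mcl B}X\|_2^2=\langle X,\mathsf E_{\mcl B}X\rangle=\E\prod_\alpha\langle\phi_\alpha|G|\phi_\alpha\rangle\overline{\langle\psi_\alpha|G|\psi_\alpha\rangle}\le c_m^{2kN/m}\,e^{-a+(k+1)\delta N}\;.
\end{align}
For a product of arbitrary unit vectors, decompose each vector according to the particle numbers of the blocks. Its compression by $\Pi$ is then a sum of at most $(m+1)^{2kN/m}$ products of the preceding kind. Hence Eq.~\eqref{eq:step2} implies
\begin{align}
\frac34\le\left[2(m+1)^{4k}c_m^{2k}\right]^{N/m}e^{-a+(k+1)\delta N}\,\|Z\|_\wedge^2\;.
\end{align}
By Theorem~\ref{th:minors}, the first factor is at most $e^{\delta N}$ when $\ell$ is large. This completes the proof.
\end{proof}

\begin{lemma}\label{lem:decay}
For every $\delta>0$ there are $\tau_0,r_0>0$ such that, for each $r\ge r_0$, there are $\mu,L_0>0$ with the following property. If $L\ge L_0$, $s\ge0$, $a\in\mathbb R$, and $X$ is Hermitian with $X=\Pi_r^aX$, then
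\begin{align}\label{eq:decay}
\|\Phi_{s+\tau_0r^2,s}(X)\|_2\le\max\left\{e^{-\mu N}\|X\|_2\,,\;e^{-a/2+\delta N}\|X\|_\wedge\right\}\;.
\end{align}
If $k=1$, then $\mu$ and $L_0$ can be chosen independently of $r$.
\end{lemma}

\begin{proof}
Choose $\ep\le1$ and $r_0$ so that Lemmas~\ref{lem:continuity} and~\ref{lem:nash} hold with accuracy $\delta/2$. With $c$ from Lemma~\ref{lem:hypo}, put $\tau_0=1+2(2C_1+1)/(c\ep)$. Let $\theta=c\ep/(2r^2)$ if $k\ge2$, and $\theta=0$ if $k=1$. Take $\mu$ as allowed by Lemma~\ref{lem:hypo}, and so small that
\begin{align}\label{eq:mu}
(2C_1+1)\mu\le\min\left\{\frac\delta4,\frac{\ep^2}{8C_1\tau_0}\right\}\;.
\end{align}
The only dependence on $r$ is through $\theta$.

Normalize $\|X\|_2=1$. For $s\le t\le s+\tau_0r^2$, put $X_t=\Phi_{t,s}(X)$ and $Z_t=e^{-\mu\mcl A}X_t$, which is Hermitian. Suppose that the left-hand side of Eq.~\eqref{eq:decay} exceeds $e^{-\mu N}$. Since $\|X_t\|_2$ is nonincreasing, throughout the interval we have
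\begin{align}\label{eq:window}
e^{-(C_1+1)\mu N}\le\|Z_t\|_2\le e^{C_1\mu N}\;.
\end{align}
Lemma~\ref{lem:hypo} bounds the derivative of $\log\|Z_t\|_2$. Integrating this bound, we find a time $t$ at which
\begin{align}
c\,\frac{\langle Z_t,\mcl GZ_t\rangle}{\|Z_t\|_2^2}\le\frac{(2C_1+1)N}{\tau_0r^2}+\theta N\le\frac{c\ep N}{r^2}\;.
\end{align}

Next, apply Lemma~\ref{lem:transport} with $g=\min\{\dist(\cdot,\{B_r\ge a\}),\ep rN\}$ and $\lambda=\ep/(2C_1\tau_0r)$. We have $e^{\lambda g}X=X$. By Lemma~\ref{lem:continuity}, $g=\ep rN$ wherever $B_r<a-\delta N/2$. Thus
\begin{align}
\|(\id-\Pi_r^{a-\delta N/2})Z_t\|_2\le e^{-\lambda\ep rN+C_1\lambda^2\tau_0r^2N+C_1\mu N}=e^{-\ep^2N/(4C_1\tau_0)+C_1\mu N}\le e^{-\ep^2N/(8C_1\tau_0)}\|Z_t\|_2\;,
\end{align}
where the last step uses Eqs.~\eqref{eq:mu} and~\eqref{eq:window}. For large $L$, Lemma~\ref{lem:nash} therefore applies to $Z_t$ with threshold $a-\delta N/2$. It gives
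\begin{align}
\|X_{s+\tau_0r^2}\|_2\le e^{C_1\mu N}\|Z_t\|_2\le e^{C_1\mu N-a/2+3\delta N/4}\|Z_t\|_\wedge\le e^{-a/2+\delta N}\|X\|_\wedge\;,
\end{align}
as claimed.
\end{proof}

The adjoint $U_{t,s}^\dag$ has the law of the propagator of the reversed Hamiltonian $t'\mapsto-H_{s+t-t'}$, which is again of the form~\eqref{eq:H}. All of these lemmas therefore hold also for the adjoint evolution.

\section{Transition probabilities (Proof of Theorem~\ref{th:transition})}
\label{app:transition}

We apply Lemma~\ref{lem:decay} repeatedly, with $k=1$. Particles move during each application, so we enlarge the cells after every step. This is possible because the gain $\mu$ does not depend on the size of the cells.

\begin{proof}[Proof of Theorem~\ref{th:transition}]
Passing to the adjoint evolution if necessary, we may assume that $\psi=\Pi_r^a\psi$. In particular, $a\le N$. Take $\ep,r_0,\tau_0,\mu$ from Lemmas~\ref{lem:continuity} and~\ref{lem:decay} with accuracy $\delta$, where $r_0$ is a power of two and $\mu\le\delta/2$. Put $M=C_1\tau_0+1$, and let $\kappa$ be a power of two with $\ep\kappa\ge\ep+M$. Define
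\begin{align}
\ell_j=\kappa^j\max\{r,r_0\}\;,\qquad t_0=s\;,\quad t_{j+1}=t_j+\tau_0\ell_j^2\;,\qquad\mcl S_j=\{\eta:\dist(\eta,\{B_r\ge a\})\le\ep\ell_jN\}\;.
\end{align}
Since $B_{\ell_j}\ge B_r$, Lemma~\ref{lem:continuity} shows that $B_{\ell_j}\ge a-\delta N$ on $\mcl S_j$.

We construct operators $X_j\ge0$, supported on $\mcl S_j$ and of trace at most one, starting from $X_0=|\psi\rangle\langle\psi|$. Split $X_j=X_j'+X_j''$ spectrally, where $X_j''$ carries the eigenvalues that are at most $e^{-a+4\delta N}$. The rank of $X_j'$ is at most $e^{a-4\delta N}$, so that $\|X_j'\|_1\le e^{a/2-2\delta N}\|X_j'\|_2$. Lemma~\ref{lem:decay}, with side $\ell_j$ and threshold $a-\delta N$, gives
\begin{align}\label{eq:gain}
\|\Phi_{t_{j+1},t_j}(X_j')\|_2\le\max\{e^{-\mu N},e^{-\delta N/2}\}\|X_j'\|_2\le e^{-\mu N}\|X_j\|_2\;.
\end{align}
Let $X_{j+1}$ be the compression of $\Phi_{t_{j+1},t_j}(X_j')$ to $\mcl S_{j+1}$. The configurations outside $\mcl S_{j+1}$ are at distance at least $M\ell_jN$ from $\mcl S_j$. Lemma~\ref{lem:transport}, with $g=\min\{\dist(\cdot,\mcl S_j),M\ell_jN\}$ and $\lambda=1/\ell_j$, gives
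\begin{align}
\|\Phi_{t_{j+1},t_j}(X_j')-X_{j+1}\|_2\le2e^{-MN+C_1\tau_0N}=2e^{-N}\;.
\end{align}

After $p=\lceil1/\mu\rceil$ steps, Eq.~\eqref{eq:gain} gives $\|X_p\|_2\le e^{-N}$. The operator norms of the discarded parts cannot grow under the later evolution. Hence, for all $t\ge t_p$ and large $N$,
\begin{align}
\|\Phi_{t,s}(X_0)\|_\infty\le p\,e^{-a+4\delta N}+(2p+1)e^{-N}\le e^{-a+5\delta N}\;.
\end{align}
The left-hand side bounds $\E|\langle\phi|U_{t,s}|\psi\rangle|^2$, and $t_p-s\le p\tau_0\kappa^{2p}r_0^2r^2$. Replacing $\delta$ by $\delta/5$ proves the theorem.
\end{proof}

\section{From moments to observational entropy (Proof of Theorem~\ref{th:main})}
\label{app:main}

\begin{lemma}\label{lem:net}
For all $\ep>0$ and $K\in\mathbb N$ there is $K'>0$ such that, for every $L$, some set $\mcl N$ of at most $e^{K'N}$ unit vectors has the following property. Every vector of depth $K$ equals $\sum_{\phi\in\mcl N}c_\phi\phi$, with $\sum_\phi|c_\phi|\le e^{\ep N}$.
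\end{lemma}

\begin{proof}
Such a vector is prepared from $|0\cdots0\rangle$ by $K+1$ layers of one- and two-qubit gates. Take a finite $\ep'$-net of these gates in operator norm, containing the Pauli operators. Every gate is an element of the net plus a combination of at most $16$ Pauli operators with coefficients at most $\ep'$ in modulus. Expanding all the gates, we obtain a combination of circuits built from the net, whose coefficients have total modulus at most $(1+16\ep')^{(K+1)N}$. This is at most $e^{\ep N}$ for small $\ep'$. The number of such circuits, including the choice of the bonds in each layer, is at most exponential in $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We first treat a single choice of $(r,s,t)$. Assume $\delta\le1$, put $\ep=\delta/20$, and take $\mcl N$ and $K'$ from Lemma~\ref{lem:net}. Choose an integer $k$ with $k\ep\ge K+K'+3$. Apply Lemma~\ref{lem:decay} to $k$ copies with accuracy $\ep$, at a fixed side $\ell\ge r_0$ for which $\ell^{-D}\log(\ell^D+1)\le\ep$. With the resulting $\tau_0$ and $\mu$, put
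\begin{align}
p=\lceil k/\mu\rceil\;,\qquad t_*=2p\tau_0\ell^2\;.
\end{align}
Let $\tau_1$ be given by Theorem~\ref{th:transition} with accuracy $\ep$.

\textit{Step 1: reduction to $s\le t-t_*$.} Only the hopping terms between different cells fail to commute with $B_r$. There are at most $DN/r$ of them, and a hop changes $B_r$ by at most $2D\log r$. Hence, for every realization,
\begin{align}
\left|\frac{\mathrm d}{\mathrm ds}\tr{B_r\rho_s}\right|\le CN\,\frac{\log r}r\;.
\end{align}
Choose a power of two $r_*\ge\ell$ such that $Ct_*\log r/r\le\ep$ for all $r\ge r_*$. Put $\tau=t_*+2\tau_1r_*^2$, $r'=\max\{r,r_*\}$, and $s'=\min\{s,t-t_*\}$. By Eq.~\eqref{eq:SB},
\begin{align}
S_r(\rho_s)\le S_{r'}(\rho_s)\le\tr{B_{r'}\rho_{s'}}+2\ep N\;.
\end{align}
Dropping the primes, it suffices to prove that, with the required probability,
\begin{align}\label{eq:goal}
S_{\povm P}(\rho_t)\ge\tr{B_r\rho_s}-12\ep N
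\end{align}
for all admissible $\povm P$, under the assumptions $s\le t-t_*$ and $t-t_*\ge2\tau_1r^2$.

\textit{Step 2: truncation.} Fix a multiple $a$ of $\ep N$ in $(0,N]$. There are boundedly many such values, so we can treat them separately. For $0\le j\le2p$ define
\begin{align}
t_j=t-t_*+j\tau_0\ell^2\;,\qquad\Psi_j=U_{t_j,s}\,\Pi_r^a\,U_s\sqrt\rho\;,\qquad Q=\Pi_\ell^{a-3\ep N}\;.
\end{align}
One of the intervals $[0,s]$ and $[s,t_j]$ has length at least $\tau_1r^2$. Condition on the noise in the other one and apply Theorem~\ref{th:transition}. This gives $\E[\Psi_j\Psi_j^\dag]\le e^{-a+\ep N}\id$. On the other hand, $\povm M_\ell$ has at most $e^{\ep N}$ outcomes, so $\tr{\id-Q}\le e^{a-2\ep N}$. Therefore $\E\|(\id-Q)\Psi_j\|_2^2\le e^{-\ep N}$.

Introduce the truncated evolution
\begin{align}
\tilde U=QU_{t_{2p},t_{2p-1}}Q\cdots QU_{t_1,t_0}Q\;,\qquad\tilde\Psi=\tilde U\Psi_0\;.
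\end{align}
Telescoping gives $\|\Psi_{2p}-\tilde\Psi\|_2\le\sum_j\|(\id-Q)\Psi_j\|_2$. By Markov's inequality, except with probability $(2p+1)e^{-\ep N/4}$,
\begin{align}\label{eq:trunc}
\|\Psi_{2p}-\tilde\Psi\|_2\le\zeta:=e^{-\ep N/4}\;.
\end{align}
This event does not depend on the observer.

\textit{Step 3: moments.} Let $\phi,\psi$ be unit vectors. Put $X_0=(Q|\psi\rangle\langle\psi|Q)^{\otimes k}$ and $X_{j+1}=Q^{\otimes k}\Phi_{t_{j+1},t_j}(X_j)Q^{\otimes k}$. Each $X_j$ is an average of $k$-fold products, so $\|X_j\|_\wedge\le1$. Apply Lemma~\ref{lem:decay} $p$ times, with threshold $k(a-3\ep N)$. Since $p\mu\ge k$ and $a\le N$, we obtain
\begin{align}
\|X_p\|_2\le e^{-k(a-3\ep N)/2+\ep N}\;.
\end{align}
The same bound holds for the operator $X_p^*$ obtained by starting from $\phi$ and following the adjoint evolution from $t_{2p}$ back to $t_p$. The two halves of $\tilde U$ are independent, so that
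\begin{align}
\E|\langle\phi|\tilde U|\psi\rangle|^{2k}=\langle X_p^*,X_p\rangle\le e^{-k(a-4\ep N)}\;.
\end{align}
The operator $\Psi_0\Psi_0^\dag$ is independent of $\tilde U$ and has trace at most one. Spectral decomposition and Minkowski's inequality then give, for every fixed operator $P\ge0$,
\begin{align}\label{eq:moment}
\big\|\operatorname{Tr}[P\tilde\Psi\tilde\Psi^\dag]\big\|_{L^k}\le\tr P\,e^{-a+4\ep N}\;.
\end{align}

\textit{Step 4: all admissible observers.} For a POVM $\povm P$, write $\tilde p_x=\operatorname{Tr}[P_x\tilde\Psi\tilde\Psi^\dag]$. We claim that, except with probability $2e^{-N}$, every admissible POVM satisfies
\begin{align}\label{eq:heavy}
\sum_{x:\;\tilde p_x>V_xe^{-a+9\ep N}}\tilde p_x\le\zeta^2\;.
\end{align}
For a fixed POVM, Eq.~\eqref{eq:moment} and $\sum_xV_x=d$ bound the mean of the left-hand side by
\begin{align}
\sum_x\frac{\E\,\tilde p_x^k}{(V_xe^{-a+9\ep N})^{k-1}}\le d\,e^{-a+9\ep N-5k\ep N}\le\zeta^2e^{-(K+1)N}\;.
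\end{align}
Markov's inequality and a union bound prove the claim for $\mcl P$. Next, Eq.~\eqref{eq:moment} shows that $\|\tilde\Psi^\dag\phi\|^2\le e^{-a+5\ep N}$ for all $\phi\in\mcl N$, except with probability $e^{K'N-k\ep N}\le e^{-N}$. By Lemma~\ref{lem:net}, we then have $\|\tilde\Psi^\dag\phi\|^2\le e^{-a+7\ep N}$ for all $\phi$ of depth $K$. For a POVM of depth $K$, the sum in Eq.~\eqref{eq:heavy} is therefore empty.

\textit{Step 5: the entropy.} Suppose that Eqs.~\eqref{eq:trunc} and~\eqref{eq:heavy} hold for all the chosen values of $a$. Let $p_x=\tr{P_x\rho_t}$ and $\mcl X=\{x:p_x>V_xe^{-a+10\ep N}\}$. An outcome in $\mcl X$ either appears in Eq.~\eqref{eq:heavy} or satisfies $\tilde p_x\le e^{-\ep N}p_x$. Hence $\sum_{x\in\mcl X}\tilde p_x\le2\zeta^2$. Multiply the identity
\begin{align}
U_t\sqrt\rho=U_{t,s}(\id-\Pi_r^a)U_s\sqrt\rho+(\Psi_{2p}-\tilde\Psi)+\tilde\Psi
\end{align}
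on the left by $(\sum_{x\in\mcl X}P_x)^{1/2}$ and take the norm $\|\cdot\|_2$. This gives
\begin{align}
\Big(\sum_{x\in\mcl X}p_x\Big)^{1/2}\le\big(1-\tr{\Pi_r^a\rho_s}\big)^{1/2}+3\zeta\;.
\end{align}
For large $N$ it follows that
\begin{align}\label{eq:order}
\sum_{x:\;\log(V_x/p_x)\ge a-10\ep N}p_x\;\ge\;\tr{\Pi_r^a\rho_s}-9\zeta\;.
\end{align}
Sum this inequality over $a=j\ep N$ with $11\le j\le1/\ep$, and multiply by $\ep N$. Since $p_x\le V_x$ for all $x$, the resulting left-hand side is at most $S_{\povm P}(\rho_t)$. The right-hand side is at least $\tr{B_r\rho_s}-11\ep N-9\zeta N$. This proves Eq.~\eqref{eq:goal}, and hence the statement for a single $(r,s,t)$, with failure probability at most $e^{-c'N}$ for some $c'>0$.

\textit{Step 6: all times.} Put $c=c'/4$. By a union bound, for large $N$ and except with probability $e^{-cN}/2$, the result holds for all $r$ and all permitted $s,t$ in a grid of spacing $N^{-4}$ that covers $[0,e^{cN}]$. Except with probability $e^{-\Omega(N^{3/2})}$, no $\beta_y$ oscillates by more than $N^{-5/4}$ on any interval of the grid. By Eq.~\eqref{eq:U}, $U_t$ then varies by at most $CN^{-1/4}$ in operator norm on each interval.

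Finally, we use the continuity bound of Schindler and Winter~\cite{schindler2023}. For every POVM, $\frac12\|\rho-\sigma\|_1\le\xi\le1$ implies
\begin{align}
|S_{\povm P}(\rho)-S_{\povm P}(\sigma)|\le\xi\log d+(1+\xi)\log(1+\xi)-\xi\log\xi\;.
\end{align}
Rounding $s$ and $t$ up to the grid therefore changes both sides of Eq.~\eqref{eq:main} by $o(N)$, uniformly in $\povm P$ and $r$. The error accumulated so far is $14\ep N<\delta N$, so the proof is complete.
\end{proof}

\section{Optimality of the delay (Proof of Theorem~\ref{th:sharp})}
\label{app:sharp}

\begin{proof}[Proof of Theorem~\ref{th:sharp}]
In each cell of side $r$, fill half of the subcells of side $r/2$ and leave the others empty. Call this configuration $\eta_0$ and take it as the initial state. Then $B_{r/2}(\eta_0)=0$, while $B_r(\eta_0)\ge0.67N$ for large $r$. By Lemma~\ref{lem:continuity} with $k=1$, there is $\ep>0$ such that, for large $r$, every configuration within distance $\ep rN$ of $\eta_0$ satisfies $B_{r/2}\le0.02N$ and $B_r\ge0.65N$.

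Let $\Pi$ project on the remaining configurations. Apply Lemma~\ref{lem:transport} with $g=\min\{\dist(\cdot,\eta_0),\ep rN\}$ and $\lambda=5/(\ep r)$, which is at most one for large $r$. For $t\le\ep^2r^2/(25C_1)$ we obtain
\begin{align}
\E\tr{\Pi\rho_t}\le\sqrt d\,\|\Pi\,\E\rho_t\|_2\le\sqrt d\,e^{-5N+N}\le e^{-3N}\;.
\end{align}
Hence $\tr{\Pi\rho_t}\le e^{-N}$ with probability at least $1-e^{-N}$. On this event, and for large $r$, Eq.~\eqref{eq:SB} gives $S_{r/2}(\rho_t)\le0.1N$ and $S_r(\rho_t)\ge0.6N$.
\end{proof}

\end{document}
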